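\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Estimating the shift between monotone time varying quantiles: the optimal rate at each curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two time series, of lengths $N\ge n$, have monotone quantile curves that agree up to a horizontal shift. We determine how accurately the shift can be estimated when the curve is unknown. For every bounded monotone curve whose rise lies inside the observation window, we give an explicit quantity that equals the local minimax risk up to constants free of the curve. For $N=n$ it is $(\int h^{-3})^{-1/2}$, where $h(t)$ is the half-width of the shortest window around $t$ in which the rise is visible through the noise. One estimator attains this rate at all curves simultaneously, with no smoothness assumption and no logarithmic loss, and so does a uniformly valid confidence set. Locally stationary errors are allowed at an additive cost of order $(\log N)^2/n$. For $N=n$ and a non-constant curve, the rate is $n^{-1/2}$ if the curve has a square integrable derivative, and it is faster otherwise. In contrast with the smooth theory, not knowing the curve has a price. In the worst case the price is a factor of exact order $\max(1,n^{1/2}N^{-1/3})$, which is $n^{1/6}$ for equal sample sizes.
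\end{abstract}

\noindent{\it Keywords:} adaptive estimation, comparison of curves, curve registration, isotonic quantile regression, local minimax risk, locally stationary process.

\section{Introduction}\label{Intro}

\cite{hardle1990} showed that a horizontal shift between two smooth regression curves can be estimated at the rate $n^{-1/2}$, although the common shape is unknown. Their theory was developed by \cite{gamboa2007} and \cite{vimond2010}, among others. For smooth curves, therefore, ignorance of the shape does not affect the rate. When the shape is known, cusps and jumps give faster rates; see \cite{ibragimov1981} and \cite{arias2020}. Shifts between non-stationary time series were studied under shape restrictions by \cite{dette2021} for convex means and by \cite{dhar2020} for monotone regression quantiles.

The last paper is our starting point. Dhar and Wu test whether two curves agree up to a shift, and the findings of their data analysis concern its size: for example, COVID-19 deaths in France trailed infections by five to six days. They regard the analysis of an estimated shift as difficult and build their tests so as to bypass it, and these figures come without a margin of error. Their theory also needs a Lipschitz second derivative and a slope bounded away from zero. A cumulative curve is monotone by construction, but it may well have plateaus, surges and jumps. We ask how accurately the shift can be found when only monotonicity is retained.

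Let $\mathcal M$ be the class of nondecreasing right-continuous functions $m:\R\to[0,1]$, and write $\mu$ for the Stieltjes measure of $m$. We observe
\begin{align}\label{model}
y_{i,s}=m_s(i/n_s)+e_{i,s},\qquad i=1,\dots,n_s,\quad s=1,2,
\end{align}
where each error has $\tau$-th quantile zero and
\begin{align}\label{shift}
m_1=m,\qquad m_2=m(\cdot-d),\qquad m\in\mathcal M,\quad d\in[0,d_0].
\end{align}
The numbers $\tau,d_0\in(0,1)$ are given, while $m$ and $d$ are unknown. We write $N=n_1$ and $n=n_2$, and suppose that $N\ge n$. This is the null model of \cite{dhar2020} in the form used for their COVID-19 data, that is, without covariates.

Two definitions are needed to state the answer. For a finite measure $\nu$ on $\R$, put
\begin{align}\label{Psi}
\Psi(v;\nu)&=\int\nu(t-v,t]^2\,dt=\iint(v-|x-y|)_+\,\nu(dx)\nu(dy),\\
\omega(\nu)&=\sup\{v\in[0,1]:n\Psi(v;\nu)\le1\}.\notag
\end{align}
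We identify a nonnegative function with the measure that has it as density. The number $\omega(\mu)$ is the two-point testing rate for $d$, and it is the optimal rate when $m$ is known. Next define the \emph{resolution} and the \emph{resolved slope} of $m$ by
\begin{align}\label{h}
h(t)=1\wedge\inf\big\{x>0:Nx\{m(t+x)-m(t-x)\}^2\ge1\big\},\qquad W(t)=N^{-1/2}h(t)^{-3/2},
\end{align}
and for an interval $I$ let
\begin{align}\label{rate}
r(m;I)=\omega(W\one_I).
\end{align}
For $N=n$ this takes the simpler form
\begin{align}\label{info}
r(m;I)\asymp\Big(\int_Ih(t)^{-3}dt\Big)^{-1/2}.
\end{align}
Where $m$ has a positive derivative, $h^{-3}\sim4nm'^2$. The integral in \eqref{info} is thus a finite sample substitute for the Fisher information, and it is finite for every monotone curve.

Our first contribution is an estimator and a confidence set whose accuracy is of order \eqref{rate} at every $m\in\mathcal M$, for any fixed compact $I\subset(0,1-d_0)$. The bound holds at each sample size, and its constant does not involve $m$. The errors need no moments. They may be serially dependent, and their laws may change with time and differ between the series.

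The second contribution is a matching lower bound at each individual curve. No method beats \eqref{rate}, even if it is told $m$ up to an arbitrarily slight distortion of the time axis. Such a distortion preserves the jumps, cusps and other fine features of $m$, as well as the order of $\omega(\mu)$. The bound therefore isolates the cost of not knowing where those features lie.

The third contribution is the size of this cost. The largest ratio of the optimal risks with unknown and known curve is of order $\max(1,n^{1/2}N^{-1/3})$. Hence a reference series can stand in for a known template, for all monotone curves, if and only if $N\gtrsim n^{3/2}$. A polynomial loss already occurs at fixed curves such as the Cantor function.

The closest earlier work is as follows. \citet[Section 6.5]{arias2020} suggest that the rate $n^{-1/2}$ is suboptimal for aligning copies of an unknown discontinuous template. For monotone templates we confirm this, find all curves at which $n^{-1/2}$ is suboptimal, and give the right rate at each. For the location of an i.i.d.\ sample, \cite{gupta2022} use the Fisher information of a smoothed density as a finite sample benchmark. In that setting \cite{compton2025} show that two-point rates are adaptively attainable, up to logarithms, under some shape restrictions and not under others. Local bandwidths like \eqref{h} are familiar from inference on the \emph{value} of a monotone function \citep{zhang2002,cator2011,cai2013}. To our knowledge, no curve-by-curve rate was available for a shift between two unknown curves. We borrow several standard devices: one-step correction on a split sample \citep{bickel1982,schick1986}, calibration that varies with the scale \citep{dumbgen2001}, and second moment bounds for Gaussian mixtures \citep{ingster2003}.

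Section \ref{ME} constructs the estimator, and Section \ref{Results} states the upper and lower bounds. Section \ref{Price} compares known and unknown curves, and Section \ref{Examples} works out examples. All proofs are in the supplemental material that follows.

\section{Methodology}\label{ME}

We write $\|X\|_q$ for the $\mathcal L^q$ norm of a random variable and $|g|_q$ for that of a function or vector. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the fixed quantities $\tau,d_0,\eta,M,\chi,\epsilon$, on fixed intervals and on the order of a moment. They never depend on $m,d,N,n$ or on the run length $L$ introduced below. The same applies to $\asymp$, except in statements about a fixed curve in Section \ref{Examples}. We first record some properties of \eqref{Psi}--\eqref{rate}.

\begin{proposition}\label{basic}
Let $m\in\mathcal M$, let $\nu,\nu'$ be finite measures, and let $I\subset[-1,2]$ be a compact interval of positive length.
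\begin{description}
\item{(i)} The function $h$ is $1$-Lipschitz and $1/N\le h\le1$. Moreover, $\mu(t-h(t),t+h(t))\le\{Nh(t)\}^{-1/2}$, and $\mu[t-x,t+x]\ge(Nx)^{-1/2}$ whenever $h(t)\le x<1$.
\item{(ii)} For $a\ge1$, $a\Psi(v;\nu)\le\Psi(av;\nu)\le4a^2\Psi(v;\nu)$.
\item{(iii)} If $\nu$ is at most a constant times the image of $\nu'$ under a bi-Lipschitz map with fixed constants, then $\Psi(\cdot;\nu)\le C\Psi(\cdot;\nu')$. Any such inequality with $C\ge1$ implies $\omega(\nu')\le C\omega(\nu)$.
\item{(iv)} $\int_{-1}^2W\le C$ and $r(m;I)\ge c/n$.
\item{(v)} If $N=n$, then \eqref{info} holds.
\end{description}
\end{proposition}

Fix $0<\eta<(1-d_0)/12$, which may be as small as one likes, and put
$$J=[6\eta,1-d_0-6\eta],\qquad J^+=[2\eta,1-d_0-2\eta].$$
The procedure uses an integer $L\ge1$ that measures the range of dependence, and a bound $M$ on the error densities. Both are specified in Section \ref{Results}, and $L=1$ for independent errors. We assume $L^2/n\le\eta^2$. Otherwise we report $\hat d=0$ and the confidence set $[0,d_0]$.

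\subsection{Isotonic quantile estimate}\label{iso}

Each series is processed separately, and we drop the index $s$ where possible. Let $\ell=\ell_s=6L/n_s$, so that $\ell\le\eta/2$. Divide time into blocks $B_j=((j-1)\ell,j\ell]$, $1\le j\le\lfloor1/\ell\rfloor$. Cut the $6L$ observations of each block into six consecutive runs of length $L$. The first, third and fifth runs go to folds $1$, $2$ and $3$, and the others are discarded. Let $\hat F_j^{(p)}$ be the empirical distribution function of the run of fold $p$ in block $j$.

Let $Q(a,a')$ be the smallest $u\in n_s^{-1}\mathbb Z\cap[0,1]$ with $\sum_{j=a}^{a'}\{\hat F^{(1)}_j(u)-\tau\}\ge0$, or $1$ if there is none. The pilot estimate is given by the max--min formula of isotonic regression \citep{robertson1988},
\begin{align}\label{pilot}
\hat m_j=\max_{a\le j}\min_{a'\ge j}Q(a,a').
\end{align}
It is nondecreasing in $j$. We let $\hat m_s(t)=\hat m_j$ on $B_j$ and extend it to $\R$ by its end values.

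Next let $b=\lceil n_s^{4/5}\rceil/n_s$, and arrange consecutive blocks in groups whose time spans lie between $b/4$ and $b$. This is possible because $\ell\le n_s^{-1/2}/2\le b/2$. Let $\hat f_j$ be the average of $\{\hat F_l^{(2)}(\hat m_l+b)-\hat F_l^{(2)}(\hat m_l)\}/b$ over the blocks $l$ in the group of $j$, truncated to $[1/M,M]$. The third fold gives the one-step correction
\begin{align}\label{Z}
Z_s(t)=\hat m_j+\frac{\tau-\hat F_j^{(3)}(\hat m_j)}{\hat f_j},\qquad t\in B_j.
\end{align}
The function $Z_s$ is noisy, but its weighted integrals are nearly unbiased for those of $m_s$.

\subsection{Basic ideas and the estimator}\label{ideas}

For any weight $w\ge0$, the function $\delta\mapsto\int w(t)\{m_2(t+\delta)-m_1(t)\}dt$ is nondecreasing and vanishes at $d$. The best weight for detecting an error of size $v$ in $\delta$ is the increment of $m$ over a span $v$. These increments cannot in general be estimated to within a constant factor. The resolved slope $W$ can, because monotonicity prevents the pilot from inventing steep rises. We therefore use the increments of the curve whose derivative is $W$.

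\begin{algo}\label{algo}{\rm
~

\noindent(a) Compute $\hat h$ from \eqref{h} with $\hat m_1(\cdot)$ in place of $m$. With $\pi t$ the point of $J$ nearest to $t$, set
\begin{align}\label{H}
\hat H(t)=\min\big\{\eta,\ \max(\hat h(\pi t),\ell_1)+|t-\pi t|\big\},\qquad\hat W=N^{-1/2}\hat H^{-3/2}\one_{J^+}.
\end{align}

\noindent(b) Let $\mathcal V=\{2^{-k}\eta^2:k=0,1,\dots\}\cap[L^2/n,\infty)$ and $K(x)=\min\{1,(7-|x|)_+\}$. For $v\in\mathcal V$, compute
$$\hat w_v(t)=\int K\Big(\frac{t-x}{v}\Big)\hat W(x)dx,\qquad\hat\lambda_v=n|\hat w_v|_2^2.$$

\noindent(c) For $\delta\in[0,d_0]$, compute
\begin{align}\label{T}
S_v(\delta)=\frac{\sqrt n}{|\hat w_v|_2}\int\hat w_v(t)\{Z_2(t+\delta)-Z_1(t)\}dt,\qquad T(\delta)=\max_{v\in\mathcal V}\frac{|S_v(\delta)|}{\hat\lambda_v^{1/4}+\hat\lambda_v^{-1/4}}.
\end{align}

\noindent(d) Report the smallest minimizer $\hat d$ of $T$ and the set $\mathcal C(z)=\{\delta\in[0,d_0]:T(\delta)\le z\}$.
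}
\end{algo}

The weights are supported in $[\eta,1-d_0-\eta]$, so $T$ is well defined and continuous. The number $\hat\lambda_v$ estimates the squared signal-to-noise ratio of a shift by $v$. The denominator in \eqref{T} is of order one at the scale where a shift first becomes detectable, and it grows geometrically on both sides. For this reason the search over scales costs only a constant.

\section{Finite Sample Results}\label{Results}

Let $e_{i,s}=G_{i,s}(\zeta_{i,s},\zeta_{i-1,s},\dots)$, where $(\zeta_{i,s})_{i\in\mathbb Z}$ is an i.i.d.\ sequence and the measurable filters may depend on the sample size. We allow two designs. Either the two innovation sequences are independent, or $N=n$ and they coincide, in which case the two series may be mutually dependent. Let $e_{i,s}^{(k)}$ be obtained by replacing $\zeta_{i-k,s},\zeta_{i-k-1,s},\dots$ with independent copies, and put $\vartheta(k)=\max_{i,s}\E\min(1,|e_{i,s}-e_{i,s}^{(k)}|)$. For constants $M\ge1$ and $\chi\in(0,1)$, we assume the following.
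\begin{description}
\item{(A1)} $\p(e_{i,s}\le0)=\tau$, and $e_{i,s}$ has a density $f_{i,s}\le M$ with $f_{i,s}(0)\ge1/M$. For all $i,j,s$ and $x$,
$$|f_{i,s}(x)-f_{j,s}(0)|\le M(|x|+|i-j|/n_s).$$
\item{(A2)} $\vartheta(k)\le M\chi^k$ for all $k\ge0$, and $\vartheta(L)\le MN^{-5}$.
\end{description}
Condition (A1) is the only form of local stationarity that we need. Condition (A2) asks for geometric decay of physical dependence, as in \cite{wu2005} and \cite{zhou2009}. Its second part holds with $L=\lceil5\log N/\log(1/\chi)\rceil$. It holds with a fixed $L$ if the filters have finite memory.

\begin{theorem}\label{upper}
Assume (A1) and (A2), and let $\rho=r(m;J)+L^2/n$. For all $N\ge n$, $m\in\mathcal M$, $d\in[0,d_0]$ and $z\ge1$,
$$\E|\hat d-d|\le C\rho,\qquad\p\{d\notin\mathcal C(z)\}\le C(z^{-2}+n^{-1}),\qquad\E\,{\rm diam}\,\mathcal C(z)\le Cz^8\rho.$$
\end{theorem}

Thus one critical value gives a prescribed coverage at all monotone curves, and the diameter of the set adapts to the curve at hand.

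For the converse we use the \emph{Gaussian model}, in which all errors are independent and normal, with unit variance and $\tau$-th quantile zero. It satisfies (A1) and (A2) with $L=1$ and a suitable $M$. Fix $\epsilon\in(0,1/2]$ and define
\begin{align}\label{nbhd}
\mathcal N(m)=\big\{m\circ\psi^{-1}:\ x\mapsto\psi(x)-x\text{ is $\epsilon$-Lipschitz and bounded by $\epsilon$}\big\}.
\end{align}
These are the versions of $m$ run on a slightly inaccurate clock. The local minimax risk at $m$ is
$$\mathcal R(m)=\inf_{\tilde d}\ \sup_{\tilde m\in\mathcal N(m),\,d\in[0,d_0]}\E_{\tilde m,d}|\tilde d-d|,$$
where the estimator $\tilde d$ may depend on $m$.

\begin{theorem}\label{lower}
In the Gaussian model, for all $N\ge n\ge2/d_0$ and all $m\in\mathcal M$,
$$\mathcal R(m)\ge c\,r(m;[-1,2]).$$
The same lower bound holds for the largest expected diameter of any confidence set with coverage at least $3/4$ on $\mathcal N(m)\times[0,d_0]$.
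\end{theorem}

The two theorems involve different intervals, and they match unless the information about $d$ is concentrated at the edges. Let $J_0$ be a compact interval of positive length whose $\epsilon$-neighborhood lies in $J$. Let $\mathcal M_0$ consist of the $m\in\mathcal M$ for which $\mu$ is carried by $J_0$.

\begin{corollary}\label{exact}
In the Gaussian model, uniformly in $N\ge n\ge2/d_0$ and $m\in\mathcal M_0$,
$$\mathcal R(m)\ \asymp\sup_{\tilde m\in\mathcal N(m),\,d\in[0,d_0]}\E_{\tilde m,d}|\hat d-d|\ \asymp\ r(m;J_0)\ \asymp\ r(m;[-1,2]).$$
\end{corollary}

\begin{remark}\label{scope}{\rm
The constants are not sharp, and the critical value $z$ depends on the constants in (A1) and (A2). Under geometric dependence, the term $L^2/n$ matters only when $r(m;J)$ is below $(\log N)^2/n$; we do not know whether it can be removed. We do not treat the stochastic covariates of \cite{dhar2020}, and we assume \eqref{shift} rather than test it.
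}\end{remark}

\section{The Price of an Unknown Curve}\label{Price}

Let $\mathcal R^\circ(m)=\inf_{\tilde d}\sup_{d\in[0,d_0]}\E_{m,d}|\tilde d-d|$ be the minimax risk when $m$ is known.

\begin{theorem}\label{price}
Consider the Gaussian model with $N\ge n\ge2/d_0$.
\begin{description}
\item{(a)} $\mathcal R^\circ(\tilde m)\asymp\omega(\mu)$, uniformly in $m\in\mathcal M_0$ and $\tilde m\in\mathcal N(m)$.
\item{(b)} $\displaystyle\sup_{m\in\mathcal M_0}\frac{\mathcal R(m)}{\mathcal R^\circ(m)}\asymp\max\big(1,\ n^{1/2}N^{-1/3}\big).$
\end{description}
\end{theorem}

By (a), all members of $\mathcal N(m)$ would be equally easy if they were known. By (b), every estimator therefore loses a factor of order $\max(1,n^{1/2}N^{-1/3})$ at some monotone curve, relative to an oracle that knows that curve. Corollary \ref{exact} shows that $\hat d$ never loses more on $\mathcal M_0$.

\section{Examples}\label{Examples}

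In this section $N=n$ and $m\in\mathcal M_0$. The classical rate is characterized as follows.

\begin{proposition}\label{sobolev}
Fix a non-constant $m\in\mathcal M_0$. If $m$ is absolutely continuous with $\int m'^2<\infty$, then $r(m;J_0)\asymp n^{-1/2}$. Otherwise $r(m;J_0)=o(n^{-1/2})$.
\end{proposition}

For particular curves the rates follow from \eqref{Psi} and \eqref{info}. They are collected in Table \ref{tab}. Write $h_\alpha=n^{-1/(1+2\alpha)}$.

\medskip\noindent{\bf Example 1 (a jump).} If $m$ has a jump of fixed size $a$ at $t_0$, then $h(t)\le\max\{|t-t_0|,1/(na^2)\}$. With Proposition \ref{basic}(iv) this gives the rate $1/n$, whatever the rest of the curve looks like.

\medskip\noindent{\bf Example 2 (a cusp).} Let $\mu$ have a density of order $|t-t_0|^{\alpha-1}$ on $J_0$, where $t_0\in J_0$ and $0<\alpha\le1/2$. On $J_0$ we have $h(t)^{-3}\asymp n\max(|t-t_0|,h_\alpha)^{2\alpha-2}$. Also, $\Psi(v;\mu)$ is of order $v^{1+2\alpha}$ for $\alpha<1/2$ and $v^2\log(e/v)$ for $\alpha=1/2$. The rates with known and unknown curve agree.

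\medskip\noindent{\bf Example 3 (a singular curve).} Suppose that $\mu[x-u,x+u]\asymp u^\alpha$ for $u\le1$ and all $x$ in the support $F$ of $\mu$, where $0<\alpha<1$. The Cantor function has $\alpha=\log2/\log3$. Then $h(t)\asymp\max\{h_\alpha,{\rm dist}(t,F)\}$ on $J_0$, and the $u$-neighborhood of $F$ has length of order $u^{1-\alpha}$. Hence $\int_{J_0}h^{-3}\asymp h_\alpha^{-2-\alpha}$, while $\Psi(v;\mu)\asymp v^{1+\alpha}$. The two exponents differ for every $\alpha\in(0,1)$.

\medskip\noindent{\bf Example 4 (a staircase).} Let $m$ have $k\le n^{1/3}$ jumps of size $1/k$, placed at the midpoints of $k$ equal parts of $J_0$. With $F$ the set of jumps, $h(t)\asymp\max\{k^2/n,{\rm dist}(t,F)\}$ on $J_0$, so $\int_{J_0}h^{-3}\asymp n^2/k^3$. On the other hand, $\Psi(v;\mu)=v/k$ for $v\le|J_0|/k$. Each jump can be located to within about $k^2/n$. Combining $k$ jumps at known positions divides this error by $k$, whereas $k$ jumps at unknown positions divide it only by $\sqrt k$.

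\begin{table}[h!]
\begin{center}
\begin{tabular}{lcc}\hline
curve & known curve & unknown curve\\\hline
square integrable derivative & $n^{-1/2}$ & $n^{-1/2}$\\
cusp, $\alpha=1/2$ & $(n\log n)^{-1/2}$ & $(n\log n)^{-1/2}$\\
cusp, $\alpha<1/2$ & $n^{-1/(1+2\alpha)}$ & $n^{-1/(1+2\alpha)}$\\
jump of fixed size & $n^{-1}$ & $n^{-1}$\\
singular, of dimension $\alpha$ & $n^{-1/(1+\alpha)}$ & $n^{-(2+\alpha)/(2+4\alpha)}$\\
staircase with $k\le n^{1/3}$ steps & $k/n$ & $k^{3/2}/n$\\\hline
\end{tabular}
\end{center}
\caption{\it Optimal rates for the shift when $N=n$. Algorithm \ref{algo} attains the last column in every row.}
\label{tab}
\end{table}

\appendix
\begin{center}{\bf\large Supplemental material}\end{center}

\section{Sketch of the Proofs of Theorems \ref{upper} and \ref{lower}}

The upper bound rests on two facts. First, the estimated resolution divided by the true one has bounded positive and negative moments of all orders (Proposition \ref{ratio}). This property survives averaging, so no union bound over time is needed. Second, the mass of $W$ can be moved onto a constant multiple of $\mu$, with each point traveling at most twice its resolution (Proposition \ref{transport}). Weights built from $W$ therefore capture a fixed fraction of the signal that they predict.

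For the lower bound we cut time into cells of length comparable to $h$ and displace each cell at random. The data cannot reveal these displacements. After averaging over them, a further shift by $\delta$ changes the law in a cell wider than $\delta$ by a $\chi^2$ divergence that is quadratic in $\delta$, however rough the curve is. Neighboring cells interact, so we shift the second curve in five stages, within each of which the likelihood factorizes conditionally.

\section{Proofs of Theorems \ref{upper} and \ref{lower}}

\subsection{Proof of Theorem \ref{upper}}

The claims are trivial if $L^2/n>\eta^2$. By Proposition \ref{dep}(ii), we may assume that the three folds are independent, each with its original law. This changes each quantity in the theorem by at most $C/n$.

Call a positive random variable $X$ \emph{tame} if $\E X^q\le C_q$ for every real $q$. By the inequalities of H\"older and Jensen, tameness is preserved by products, powers and minima of two variables, and by averaging with respect to a non-random probability measure. Let $H$, $\bar W$ and $w_v$ be defined like $\hat H$, $\hat W$ and $\hat w_v$, with $h$ in place of $\hat h$. Put
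$$\lambda_v=n\Psi(v;\bar W),\qquad p_v=\lambda_v^{1/4}+\lambda_v^{-1/4},\qquad\hat p_v=\hat\lambda_v^{1/4}+\hat\lambda_v^{-1/4},\qquad A_v(t)=\int_{t-v}^{t+v}\bar W.$$

\medskip\noindent{\bf Step 1: the weights.} We have $A_{6v}\le w_v\le A_{7v}$, $|w_v'|\le A_{7v}/v$ and $|A_u|_2^2=\Psi(2u;\bar W)$. The same relations hold for the estimated quantities. Proposition \ref{basic}(ii) and the inequality $|w|_\infty^2\le|w|_2|w'|_2$ give
\begin{align}\label{wbounds}
|\hat w_v|_2^2\asymp\Psi(v;\hat W),\qquad|\hat w_v'|_2\le Cv^{-1}|\hat w_v|_2,\qquad|\hat w_v|_\infty\le Cv^{-1/2}|\hat w_v|_2.
\end{align}
By Proposition \ref{ratio}, $R(x)=\hat W(x)/\bar W(x)$ is tame, uniformly in $x\in J^+$. By \eqref{Psi}, $\Psi(v;\hat W)/\Psi(v;\bar W)$ is an average of $R(x)R(y)$. Hence $\hat\lambda_v/\lambda_v$ and $\hat p_v/p_v$ are tame.

\medskip\noindent{\bf Step 2: the noise.} Define
$$D_v(\delta)=\frac{\sqrt n}{|\hat w_v|_2}\int\hat w_v(t)\{m(t+\delta-d)-m(t)\}dt,\qquad E_v=\sup|S_v(\delta)-D_v(\delta)|,$$
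where the supremum is over $\delta\in[0,d_0]$ with $|\delta-d|\le v/\eta^2$. We claim that
\begin{align}\label{noise}
\|E_v\|_q\le C_q\qquad(v\in\mathcal V,\ q\ge2).
\end{align}
Write $Z_s=m_s+\xi_s+\beta_s+\gamma_s$ as in Proposition \ref{linear}. The term $\beta_s$ contributes at most $\sqrt n|\beta_s|_2$, which has bounded moments. By \eqref{wbounds} and $v\ge L^2/n$, the term $\gamma_s$ contributes at most $C\sqrt n\,v^{-1/2}L/n\le C$.

Now condition on folds 1 and 2, which fixes $\hat w_v$. For each $\delta$, the contributions of $\xi_1$ and $\xi_2$ have $\mathcal L^q$ norm at most $C_q$. Only the second depends on $\delta$. Its derivative is $-\sqrt n|\hat w_v|_2^{-1}\int\hat w_v'(t-\delta)\xi_2(t)dt$, whose norm is at most $C_q/v$. Integrating over an interval of length at most $2v/\eta^2$ proves \eqref{noise}.

Since $D_v(d)=0$ and $\lambda_{2v}\ge2\lambda_v$, it follows that
\begin{align}\label{Td}
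\|T(d)\|_q\le\sum_{v\in\mathcal V}\|E_v/\hat p_v\|_q\le C_q\sum_{v\in\mathcal V}p_v^{-1}\le C_q.
\end{align}
Markov's inequality gives the coverage statement.

\medskip\noindent{\bf Step 3: the signal.} Let $v\in\mathcal V$ satisfy $\lambda_v\ge1$. We show that there is a tame $U_v$ with
\begin{align}\label{signal}
|D_v(\delta)|\ge U_v\lambda_v^{1/2}\qquad\text{whenever }|\delta-d|\ge v.
\end{align}
Split $\bar W=\bar W_0+\bar W_1$ according as $H<\eta$ or $H=\eta$. Then $\Psi(v;\bar W_1)\le v^2|\bar W_1|_2^2\le\eta/N\le\Psi(v;\bar W)/4$. Since $\Psi^{1/2}$ is subadditive in the measure,
\begin{align}\label{sig1}
\tfrac14\Psi(v;\bar W)\le\Psi(v;\bar W_0)\le v\int\bar W_0A_v.
\end{align}

Suppose that $H(t)<\eta$ and $|x-t|\le2H(t)$. We check that $A_v(t)\le CA_{5v}(x)$. If $H(t)\le2v$, then $[t-v,t+v]\subset[x-5v,x+5v]$. If $H(t)>2v$, the Lipschitz property gives $H\ge H(t)/2$ on $[t-v,t+v]$ and $H\le4H(t)$ on $[x-v,x+v]$. The latter interval lies in $J^+$, because ${\rm dist}(t,J)<\eta$. So the inequality holds in both cases.

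Further, $H(t)<\eta$ implies $H(t)\ge h(\pi t)+|t-\pi t|\ge h(t)$. By Proposition \ref{basic}(i), the hypothesis of Proposition \ref{transport} therefore holds with $\eta_0=\eta$, and
\begin{align}\label{sig2}
\int\bar W_0A_v\le C\int A_{5v}\,d\mu.
\end{align}

Let $g_\pm(t)=|m(t\pm v)-m(t)|$. We have $w_v(t)\ge A_{6v}(t)\ge A_{5v}(x)$ for $|t-x|\le v$. Fubini's theorem, \eqref{sig1} and \eqref{sig2} yield
$$\int w_vg_\pm\ge v\int A_{5v}\,d\mu\ge c\lambda_v/n.$$
The ratio $\int\hat w_vg_\pm/\int w_vg_\pm$ is an average of $R$, so it is tame. By monotonicity of $m$, $|D_v(\delta)|\ge n\hat\lambda_v^{-1/2}\min_\pm\int\hat w_vg_\pm$ for $|\delta-d|\ge v$. This proves \eqref{signal}.

\medskip\noindent{\bf Step 4: conclusion.} We may assume $24\rho\le\eta^2$, since otherwise the two remaining claims are trivial. Let $v_0$ be the element of $\mathcal V$ in $[24\rho,48\rho)$. We first show that $\lambda_{v_0}\ge1$. If $h\ge\ell_1$ on $J$, this holds because $\bar W\ge W\one_J$ and $v_0>r(m;J)$. Otherwise $H(t)=\ell_1$ at some $t\in J$, and $\bar W$ gives mass at least $(12L)^{-1/2}$ to $[t-\ell_1,t+\ell_1]$. Then $\lambda_{v_0}\ge n(v_0-2\ell_1)/(12L)\ge1$. Consequently $\lambda_v\ge v/v_0$ for $v\ge v_0$.

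Suppose that $T(\delta)\le z$ and $|\delta-d|\ge v_0$. Let $v$ be the largest element of $\mathcal V$ not exceeding $|\delta-d|$, so that $|\delta-d|\le v/\eta^2$. By \eqref{signal}, $U_v\lambda_v^{1/2}\le E_v+z\hat p_v$. Hence
$$(v/v_0)^{1/4}\le\lambda_v^{1/4}\le X_v:=U_v^{-1}(E_v+2z\hat p_v/p_v),$$
and so $v\le v_0(v_0/v)X_v^8$. We conclude that
$$\sup\{|\delta-d|:T(\delta)\le z\}\le v_0+\eta^{-2}v_0\sum_{v\in\mathcal V,\,v\ge v_0}\frac{v_0}vX_v^8.$$
For fixed $z\ge1$, \eqref{noise} gives $\E X_v^8\le Cz^8$, which proves the bound on the diameter. The display holds pathwise, so we may also take $z=T(d)$. Then $\E X_v^8\le C$ by \eqref{Td}. Since $T(\hat d)\le T(d)$, the bound on $\E|\hat d-d|$ follows.\qed

\subsection{Proof of Theorem \ref{lower}}\label{prooflower}

Write $\Psi_*(v)=\Psi(v;W\one_{[-1,2]})$ and $r_*=r(m;[-1,2])$.

\medskip\noindent{\bf Step 1: the cells.} The map $x\mapsto x+h(x)/4$ is an increasing bijection of $\R$. Define $(x_j)_{j\in\mathbb Z}$ by $x_0=0$ and $x_{j+1}=x_j+h_j/4$, where $h_j=h(x_j)$. The cells $I_j=[x_j,x_{j+1})$ partition $\R$, and $3h_j/4\le h\le5h_j/4$ on the closure of $I_j$. The set $I_j^*=I_{j-1}\cup I_j\cup I_{j+1}$ lies in $(x_j-h_j,x_j+h_j)$. By Proposition \ref{basic}(i),
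\begin{align}\label{cellmass}
\mu(I_j^*)\le a_j:=(Nh_j)^{-1/2}\le C\int_{I_j}W.
\end{align}
Let $\mathcal K$ index the cells that meet $[-1/2,1]$. They all lie in $[-1,2]$. Given $\delta>0$, call $j\in\mathcal K$ \emph{wide} if $h_j\ge40\delta$ and \emph{narrow} otherwise. On at least half of a wide cell, $\int_{t-\delta}^tW\ge c\delta N^{-1/2}h_j^{-3/2}$ with $(t-\delta,t]\subset I_j$. Therefore
\begin{align}\label{wide}
\frac{\delta^2}N\sum_{j\ {\rm wide}}h_j^{-2}\le C\Psi_*(\delta).
\end{align}
Let $\nu$ be obtained from the restriction of $\mu$ to the narrow cells by moving each point by at most $4\delta$. Any cell that contributes to $\nu(t-\delta,t]$ lies within $15\delta$ of $t$. Hence \eqref{cellmass} gives
\begin{align}\label{narrow}
\Psi(\delta;\nu)\le C\Psi_*(30\delta)\le C\Psi_*(\delta).
\end{align}

\medskip\noindent{\bf Step 2: the prior.} Let $\varphi_j$ be continuous, equal to $1$ on $I_j$, zero off $I_j^*$, and linear on $I_{j-1}$ and $I_{j+1}$. Let $u_j$ be independent and uniform on $[0,\epsilon h_j/40]$, and set $\psi(x)=x+\sum_ju_j\varphi_j(x)$. On $I_j$ we have
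$$|\psi'-1|=4|u_{j+1}-u_{j-1}|/h_j\le\epsilon,\qquad0\le\psi(x)-x\le\epsilon h_j/10.$$
Thus $m\circ\psi^{-1}\in\mathcal N(m)$, and its value at $t$ is $m(-\infty)+\mu\{x:\psi(x)\le t\}$.

Take $d_*\in[0,1/n]$ and $0<\delta\le d_0/4$. We assign the time $i/N$ to $y_{i,1}$ and the time $t_i=i/n-d_*$ to $y_{i,2}$. All these times lie in $[0,1]$. For $p=0,\dots,4$, let $F_p$ be the union of the wide cells with $(j\bmod4)<p$. Let $F_5$ be the union of all cells in $\mathcal K$. Let $P_p$ be the law of the data, averaged over $\psi$, when the first series has quantile curve $m\circ\psi^{-1}$ and $y_{i,2}$ has $\tau$-th quantile
$$m(-\infty)+\mu\{x:\psi(x)+\delta\one(x\in F_p)\le t_i\}.$$
Then $P_0$ is a mixture of models with shift $d_*$. Mass to the left of $-1/2$ stays to the left of $0$, and mass to the right of $1$ stays there, whether or not it is moved by $\delta$. Hence $P_5$ is a mixture of models with shift $d_*+\delta\le d_0$.

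\medskip\noindent{\bf Step 3: moving the wide cells.} Fix $p\le3$ and condition on all $u_j$ with $j\not\equiv p\pmod4$. Under $P_p$ and $P_{p+1}$, a point of any cell $I_l$ is moved to the right by at most $h_l/8<|I_{l+1}|$. For $j\equiv p$, the mass in $I_j^*$ therefore stays in $G_j=I_{j-1}\cup\dots\cup I_{j+2}$. It is the only mass whose position depends on $u_j$, and the sets $G_j$ with $j\equiv p$ partition $\R$. Both conditional laws are consequently products over these $j$ of the laws of the observations with times in $G_j$. The $j$-th factors coincide unless $j$ is wide.

Consider a wide $j\equiv p$. Let $k$ be the number of observations with times in $G_j$, of which $k_j$ come from the second series. Since $h_j\ge1/N$ and $n\le N$, we have $ka_j^2\le C$. Given $u_j$, these observations are normal with identity covariance. Denote their mean by $\theta$ under $P_p$ and by $\theta+D$ under $P_{p+1}$. After subtracting a fixed vector we may assume $\E\theta=0$, and then $|\theta|_\infty\le a_j$ and $|\theta+D|_\infty\le a_j$ by \eqref{cellmass}. The vector $D$ vanishes on the first series. On the second,
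$$D_i=-\mu\{x\in I_j:t_i-\delta<\psi(x)\le t_i\}.$$
For $x\in I_j$, $\psi(x)$ equals $u_j$ plus a fixed number. Hence
\begin{align}\label{ED}
\E|D_i|\le a_j\alpha_j,\qquad\alpha_j=40\delta/(\epsilon h_j).
\end{align}

Let $f_0$ and $f_1$ be the densities of the two mixtures with respect to the standard normal law $\Gamma$ on $\R^k$. Jensen's inequality gives $f_0\ge\exp(-ka_j^2/2)\ge c$. With $(\theta',D')$ an independent copy of $(\theta,D)$,
\begin{align*}
\int(f_1-f_0)^2d\Gamma&=\E\int_0^1\!\!\int_0^1\frac{\partial^2}{\partial x\,\partial y}\exp\langle\theta+xD,\theta'+yD'\rangle\,dx\,dy\\
&\le e^{ka_j^2}\big\{\E|\langle D,D'\rangle|+a_j^2(\E|D|_1)^2\big\}\\
&\le C\{k_ja_j^2+(k_ja_j^2)^2\}\alpha_j^2\ \le\ Ck_ja_j^2\alpha_j^2,
\end{align*}
where we used \eqref{ED} and the independence of $D$ and $D'$. The same bound holds for the $\chi^2$ divergence of the $j$-th factors, and so for their Kullback--Leibler divergence. Summing over $j$, applying Pinsker's inequality and removing the conditioning, we obtain
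\begin{align}\label{TV1}
{\rm TV}(P_p,P_{p+1})^2\le C\sum_{j\ {\rm wide}}k_ja_j^2\alpha_j^2,\qquad p=0,\dots,3.
\end{align}

\medskip\noindent{\bf Step 4: moving the narrow cells.} Given $\psi$, the laws $P_4$ and $P_5$ are normal. Let $\nu$ be the image under $\psi$ of the restriction of $\mu$ to the narrow cells. It satisfies \eqref{narrow}, and
\begin{align}\label{TV2}
{\rm TV}(P_4,P_5)^2\le\E\sum_{i=1}^n\nu(t_i-\delta,t_i]^2.
\end{align}

\medskip\noindent{\bf Step 5: conclusion.} Average \eqref{TV1} and \eqref{TV2} over $d_*\in[0,1/n]$. The average of $k_j$ is at most $n|G_j|\le Cnh_j$, and that of the sum in \eqref{TV2} is at most $n\Psi(\delta;\nu)$. By \eqref{wide} and \eqref{narrow}, there is a $d_*$ for which
$${\rm TV}(P_0,P_5)^2\le Cn\Psi_*(\delta).$$
Take $\delta=c_0r_*$ with $c_0\le d_0/4$. Proposition \ref{basic}(ii) gives $n\Psi_*(\delta)\le c_0$, so ${\rm TV}(P_0,P_5)\le1/4$ if $c_0$ is small enough. The risks of any estimator under $P_0$ and $P_5$ then sum to at least $3\delta/4$. A confidence set with coverage $3/4$ contains both $d_*$ and $d_*+\delta$ with $P_0$-probability at least $1/4$. Both claims follow.\qed

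\section{Proofs of the Remaining Results}

\noindent{\bf Proof of Proposition \ref{basic}.} Call $x$ \emph{visible} at $t$ if it satisfies the inequality in \eqref{h}. If $x$ is visible at $t$, then so is every larger number, and $x+|t-t'|$ is visible at $t'$. No $x<1/N$ is visible. This gives the first sentence of (i). The two mass bounds follow by letting the half-width increase to $h(t)$ and decrease to $x$, respectively.

In (ii), the lower bound follows from $(av-x)_+\ge a(v-x)_+$ for $x\ge0$. The upper bound holds because $\Psi^{1/2}$ is nondecreasing and subadditive in $v$.

For (iii), suppose that $|\psi(x)-\psi(y)|\ge|x-y|/a$ with $a\ge1$. Then $(v-|\psi(x)-\psi(y)|)_+\le(av-|x-y|)_+$, and (ii) gives the first claim. For the second, (ii) shows that $n\Psi(v;\nu)\le1$ at $v=\omega(\nu')/C$.

For (iv), apply Proposition \ref{transport} with $H=h$, $\eta_0=1$ and $\phi=\phi^*=1$, and note that $W\le1$ where $h=1$. Then $\Psi(v;W\one_I)\le Cv$, so $r(m;I)\ge c/n$.

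For (v), let $\mathcal I=\int_Ih^{-3}\ge|I|$. The Cauchy--Schwarz inequality gives $n\Psi(v;W\one_I)\le v^2\mathcal I$, so $r(m;I)\ge c\mathcal I^{-1/2}$. By the Lipschitz property, $\mathcal I\ge c(\min_Ih)^{-2}$. Thus $v=c_1\mathcal I^{-1/2}$ is at most $\min(\min_Ih,|I|/2)$ for a small constant $c_1$. For $x\in I$ and $|x-y|\le v$ we then have $W(y)\ge2^{-3/2}W(x)$. Hence $n\Psi(v;W\one_I)\ge cv^2\mathcal I\ge c$, and (ii) gives $r(m;I)\le Cv$.\qed

\noindent{\bf Proof of Corollary \ref{exact}.} Let $\tilde m=m\circ\psi^{-1}\in\mathcal N(m)$ have resolution $\tilde h$ and resolved slope $\tilde W$. Since $\psi$ is $3/2$-Lipschitz, $\tilde h(\psi(x))\le3h(x)/2$. The image of $W\one_{J_0}$ under $\psi$ is therefore at most $C\tilde W\one_J$. Proposition \ref{basic}(iii), applied to $\psi^{-1}$, gives $r(\tilde m;J)\le Cr(m;J_0)$. By Theorem \ref{upper} and Proposition \ref{basic}(iv), the maximal risk of $\hat d$ is at most $Cr(m;J_0)$.

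In view of Theorem \ref{lower}, it remains to show that $r(m;J_0)\le Cr(m;[-1,2])$. Let $a$ be the left endpoint of $J_0$ and let $0\le x\le2$. There is no mass to the left of $a$, so $h(a-x)\ge\min(1,x)$. Also $h(a-x)\ge h(a)-x$. Hence
$$3h(a-x)\ge\min\{1,h(a)+x\}\ge h(a+|J_0|x/2).$$
The part of $W\one_{[-1,2]}$ to the left of $J_0$ is thus at most a constant times an affine image of $W\one_{J_0}$. The same holds on the right. Subadditivity of $\Psi^{1/2}$ in the measure and Proposition \ref{basic}(iii) finish the proof.\qed

\noindent{\bf Proof of Theorem \ref{price}.} (a) By Proposition \ref{basic}(iii), it suffices to prove $\mathcal R^\circ(m)\asymp\omega:=\omega(\mu)$ whenever $\mu$ is carried by $J$. Only the second series is informative, and we may recenter its errors. Put $\theta(\delta)=(m(i/n-\delta))_{i\le n}$.

Let $v=\min(\omega,d_0/2)$. The average of $|\theta(d+v)-\theta(d)|_2^2$ over $d\in[0,1/n]$ is at most $n\Psi(v;\mu)\le1$. The two-point bound gives $\mathcal R^\circ(m)\ge c\omega$.

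For the converse, let $\tilde d$ minimize the residual sum of squares to within $1$. Put $V(\delta)=|\theta(\delta)-\theta(d)|_2^2$ and $X(\delta)=\langle e,\theta(\delta)-\theta(d)\rangle$, where $e$ is the error vector. Then $V(\tilde d)\le1+2X(\tilde d)$. Each coordinate of $\theta$ is monotone in $\delta$. Hence, for $\delta,\delta'$ on the same side of $d$,
$$\E\{X(\delta)-X(\delta')\}^2\le|V(\delta)-V(\delta')|.$$
The Sudakov--Fernique comparison with Brownian motion gives $\E\sup_{V\le x}X\le2\sqrt x$. By Gaussian concentration, $\p\{x<V(\tilde d)\le2x\}\le Ce^{-cx}$, and so $\E V(\tilde d)\le C$.

For $|\delta-d|\ge1/n$, comparing the sum $V(\delta)$ with an integral and using monotonicity gives $V(\delta)\ge n\Psi(|\delta-d|-1/n;\mu)$. By Proposition \ref{basic}(ii), $|\tilde d-d|\le1/n+\omega\{1+V(\tilde d)\}$. Finally $\omega\ge1/n$, because $\Psi(v;\mu)\le v$.

\medskip
(b) Write $\Pi=\max(1,n^{1/2}N^{-1/3})$. We use the cells of Step 1 in Section \ref{prooflower} with $\delta=r_*$, so that $n\Psi_*(\delta)\le1$. By H\"older's inequality, \eqref{cellmass} and Proposition \ref{basic}(iv),
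$$\#\mathcal K\le\Big(\sum_{j\in\mathcal K}h_j\Big)^{1/3}\Big(\sum_{j\in\mathcal K}h_j^{-1/2}\Big)^{2/3}\le CN^{1/3}.$$
Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to the narrow and the wide cells, and let $v\le\delta$. By \eqref{narrow} and Proposition \ref{basic}(ii), $n\Psi(v;\mu_0)\le Cv/\delta$. A point within $v$ of a wide cell $I_j$ lies in $I_j^*$. Hence \eqref{cellmass} and \eqref{wide} give
$$n\Psi(v;\mu_1)\le\frac{nv}N\sum_{j\ {\rm wide}}h_j^{-1}\le\frac{nv}N(\#\mathcal K)^{1/2}\Big(\frac{CN}{n\delta^2}\Big)^{1/2}\le C\frac v\delta\,n^{1/2}N^{-1/3}.$$
Thus $n\Psi(v;\mu)\le C\Pi v/\delta$, and $\omega(\mu)\ge cr_*/\Pi$. With (a) and Corollary \ref{exact}, this bounds the ratio by $C\Pi$.

The ratio is always at least one. Take the staircase of Example 4 with $k=\lfloor N^{1/3}\rfloor$ steps. For a small constant $c$, a window of half-width $c/k$ holds at most one jump, and $N(c/k)k^{-2}<1$. So $h\ge c/k$ and $W\le C$, which gives $r(m;J_0)\ge cn^{-1/2}$. On the other hand, $\Psi(v;\mu)\ge v/k$ gives $\omega(\mu)\le k/n$. The ratio at this curve is at least $cn^{1/2}N^{-1/3}$.\qed

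\noindent{\bf Proof of Proposition \ref{sobolev}.} Write $r=r(m;J_0)$, and use the same cells. By Corollary \ref{exact} and \eqref{info}, $\sum_{j\in\mathcal K}h_j^{-2}\le Cr^{-2}$. Let $g_n$ interpolate the values $m(x_j-)$ linearly. By \eqref{cellmass},
$$\int g_n'^2\le\frac C{nr^2},\qquad\sup|g_n-m|\le\max_{j\in\mathcal K}a_j\le C(nr)^{-1/2}.$$
Since $\mu(\R)^2\le3\int g_n'^2$, we always have $r=O(n^{-1/2})$. Suppose that $r\ge cn^{-1/2}$ along a subsequence. Then $g_n\to m$ uniformly along it, with $\int g_n'^2$ bounded. By weak compactness, $m$ is absolutely continuous with $\int m'^2<\infty$.

Conversely, let $m$ have this property, and let $m^*$ be the centered maximal function of $m'$. Proposition \ref{basic}(i) gives $h^{-3}\le1+4n(m^*)^2$. The Hardy--Littlewood inequality and \eqref{info} yield $r\ge cn^{-1/2}$.\qed

\section{Technical Propositions}

\begin{proposition}\label{transport}
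Let $H$ be $1$-Lipschitz on $\R$ with $\inf H>0$. Suppose that $\mu[t-H(t),t+H(t)]\ge\{NH(t)\}^{-1/2}$ whenever $H(t)<\eta_0$. Let $\phi,\phi^*\ge0$ be measurable, with $\phi(t)\le\phi^*(x)$ whenever $H(t)<\eta_0$ and $|x-t|\le2H(t)$. Then
$$\int_{\{H<\eta_0\}}N^{-1/2}H(t)^{-3/2}\phi(t)\,dt\le C\int\phi^*d\mu.$$
\end{proposition}

\noindent{\it Proof.} Let $H(t)<\eta_0$ and start from $t_0=t$. Whenever there is a point within $H(t_k)$ of $t_k$ at which $H<H(t_k)/2$, call it $t_{k+1}$. The process stops at some $t'$, because $\inf H>0$. The interval $[t'-H(t'),t'+H(t')]$ lies within $2H(t)$ of $t$. It has mass at least $\{NH(t')\}^{-1/2}$, and $H\ge H(t')/2$ on it. Therefore
$$N^{-1/2}\le\sqrt2\int_{|x-t|\le2H(t)}H(x)^{1/2}\mu(dx).$$
Multiply by $H(t)^{-3/2}\phi(t)$ and integrate over $\{H<\eta_0\}$. If $|x-t|\le2H(t)$, then $H(x)+|x-t|\le5H(t)$. Since $\int\{H(x)+|x-t|\}^{-3/2}dt=4H(x)^{-1/2}$, Fubini's theorem gives the claim.\qed

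In the remaining propositions we assume (A1), (A2) and $L^2/n\le\eta^2$. The procedure uses the data only through the indicators $\one(y_{i,s}\le u)$ with $u\in n_s^{-1}\mathbb Z\cap[0,2]$. By a fold we now mean its array of these indicators, for both series together.

\begin{proposition}\label{dep}
(i) For $q\ge2$ and all real numbers $a_i,u_i$,
$$\Big\|\sum_ia_i\{\one(e_{i,s}\le u_i)-\p(e_{i,s}\le u_i)\}\Big\|_q\le C_q\Big(\sum_ia_i^2\Big)^{1/2}.$$
(ii) The joint law of the three folds is within total variation distance $C/n$ of the product of their laws.
\end{proposition}

\noindent{\it Proof.} (i) We use the projection argument of \cite{wu2005}. Let $X_i$ be the centered indicator, and let $\mathcal F_i$ be generated by the innovations up to time $i$. Replacing $e_{i,s}$ by $e_{i,s}^{(k)}$ changes the indicator with probability at most $2Mx+\vartheta(k)/x$, for any $x\in(0,1]$. The new indicator is independent of $\mathcal F_{i-k}$. Taking $x=\chi^{k/2}$ gives $\|\E(X_i|\mathcal F_{i-k})\|_q\le C\chi^{k/(2q)}$. For fixed $k$, the variables $\E(X_i|\mathcal F_{i-k})-\E(X_i|\mathcal F_{i-k-1})$ are martingale differences in $i$. Apply Burkholder's inequality to their weighted sum, and then sum over $k\ge0$.

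(ii) Replace each $e_{i,s}$ by $e_{i,s}^{(L)}$, using fresh copies for each $(i,s)$. Indices in different folds of a series are more than $L$ apart, and the two series have the same folds when $N=n$. The new folds are therefore independent in both designs. For a given $(i,s)$, some indicator changes with probability at most $n_s^3\vartheta(L)+2M(2n_s+1)n_s^{-3}\le Cn_s^{-2}$. The joint law is thus within $C/n$ of a product law, and hence within $4C/n$ of the product of its own marginals.\qed

From here on the folds are taken to be independent. We use the notation of Section \ref{iso}.

\begin{proposition}\label{pilotprop}
For $q\ge1$ and block indices $a\le j\le a'$,
\begin{equation}\label{dev}
\begin{split}
\|(\hat m_j-m_s(a'\ell))_+\|_q&\le C_q\{L(a'-j+1)\}^{-1/2},\\
\|(m_s((a-1)\ell)-\hat m_j)_+\|_q&\le C_q\{L(j-a+1)\}^{-1/2}.
\end{split}
\end{equation}
Consequently, if $x\ge2\ell$ and $t,t+x\in(0,1-\ell]$, then
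\begin{align}\label{dev2}
\|(\hat m_s(t)-m_s(t+x))_+\|_q+\|(m_s(t)-\hat m_s(t+x))_+\|_q\le C_q(n_sx)^{-1/2}.
\end{align}
\end{proposition}

\noindent{\it Proof.} We use the following case of Theorem 1 of \cite{moricz1976}. Let $p>2$, and suppose that, for every $k$, each sum of $k$ consecutive terms of a sequence has $\mathcal L^p$ norm at most $Ak^{1/2}$. Then the largest modulus of the first $k$ partial sums has norm at most $C_pAk^{1/2}$. By Proposition \ref{dep}(i), this applies to the centered variables $\hat F_l^{(1)}(u)$ with $A=C_pL^{-1/2}$.

Let $k=a'-j+1$ and $2/n_s\le x\le1$. Let $u$ be the largest grid point not exceeding $m_s(a'\ell)+x$. If $\hat m_j>m_s(a'\ell)+x$, then $Q(a'',a')>u$ for some $a''\le j$, and so $\sum_{l=a''}^{a'}\{\hat F_l^{(1)}(u)-\tau\}<0$. By monotonicity and (A1), each summand has mean at least $cx$. Split according to $2^ik\le a'-a''+1<2^{i+1}k$ and apply the maximal inequality. The probability of the event is at most
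$$C_p\sum_{i\ge0}(x^2L2^ik)^{-p/2}\le C_p(x^2Lk)^{-p/2}.$$
Integrating with $p>\max(q,2)$ gives the first bound in \eqref{dev}.

For the second, let $u$ be the largest grid point not exceeding $m_s((a-1)\ell)-x$. If $\hat m_j<m_s((a-1)\ell)-x$, then $\sum_{l=a}^{a''}\{\hat F_l^{(1)}(u)-\tau\}\ge0$ for some $a''\ge j$. Each summand now has mean at most $-cx$, and the same argument applies. In \eqref{dev2} one can use \eqref{dev} with at least $x/\ell-1\ge x/(2\ell)$ blocks.\qed

\begin{proposition}\label{ratio}
Let $H$ be given by \eqref{H} with $h$ in place of $\hat h$. Then $\E\{\hat H(t)/H(t)\}^q\le C_q$ for all real $t$ and $q$.
\end{proposition}

\noindent{\it Proof.} The ratio at $t$ lies between $1$ and the ratio at $\pi t$, so we may take $t\in J$. Write $H=H(t)$ and $\hat H=\hat H(t)$, and let $\kappa\ge8$.

Suppose that $\hat H<H/\kappa$. Then $H>8\ell_1$, $h(t)\ge H$ and $\hat h(t)<H/\kappa$. By \eqref{h} and monotonicity,
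$$m(t+\tfrac H2)-m(t-\tfrac H2)\le\Big(\frac2{NH}\Big)^{1/2},\qquad\hat m_1(t+\tfrac H4)-\hat m_1(t-\tfrac H4)\ge\Big(\frac\kappa{NH}\Big)^{1/2}.$$
One of two fixed deviations of the form \eqref{dev2}, with $x=H/4$, is then at least $\frac14\{\kappa/(NH)\}^{1/2}$. This has probability at most $C_p\kappa^{-p/2}$ for every $p\ge1$.

Suppose next that $\hat H>\kappa H$. Then $\kappa H<\eta$, $h(t)\le H$ and $\hat h(t)>\kappa H$. Hence
$$m(t+2H)-m(t-2H)\ge(2NH)^{-1/2},\qquad\hat m_1(t+\kappa H)-\hat m_1(t-\kappa H)\le(\kappa NH)^{-1/2}.$$
One of two fixed deviations with $x=(\kappa-2)H$ is then at least $\frac14(2NH)^{-1/2}$. This also has probability at most $C_p\kappa^{-p/2}$. The two tail bounds prove the claim.\qed

\begin{proposition}\label{linear}
On the union of the blocks, $Z_s=m_s+\xi_s+\beta_s+\gamma_s$, where for all $q\ge2$,
$$\big\||\beta_s|_2\big\|_q\le C_qn_s^{-1/2},\qquad|\gamma_s|_1\le CL/n_s.$$
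Conditionally on folds 1 and 2, $\|\int a\xi_s\|_q\le C_qn_s^{-1/2}|a|_2$ for every square integrable function $a$.
\end{proposition}

\noindent{\it Proof.} Let $\E^*$ denote expectation given folds 1 and 2, and set $\xi_s=Z_s-\E^*Z_s$. The integral $\int a\xi_s$ is a weighted sum of centered indicators. Its squared coefficients sum to at most $M^2L^{-1}\sum_j(\int_{B_j}a)^2\le6M^2|a|_2^2/n_s$. The last claim follows from Proposition \ref{dep}(i).

Let $o_j=m_s(j\ell)-m_s((j-1)\ell)$, and let $\Delta_j\le1$ be the distance from $\hat m_j$ to $[m_s((j-1)\ell),m_s(j\ell)]$. Fix an integer $k\ge1$. By \eqref{dev}, for all but at most $2(k-1)$ indices $j$,
$$\|\Delta_j\|_q\le\{m_s((j+k-1)\ell)-m_s((j-k)\ell)-o_j\}+C_q'(Lk)^{-1/2}.$$
The terms in braces sum to at most $2(k-1)$. Given $x\in(0,1]$, take $k=\lceil4C_q'^2/(Lx^2)\rceil$. Then $\ell\,\#\{j:\|\Delta_j\|_q>x\}\le\min\{1,C_q/(n_sx^3)\}$. Integration over $x$ yields
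\begin{align}\label{risk}
\ell\sum_j\|\Delta_j\|_q^4\le C_qn_s^{-1},\qquad\ell\sum_j\|\Delta_j\|_q^2\le C_qn_s^{-2/3}.
\end{align}

Let $\bar\Delta_j$ be the average of $\Delta_l$ over the group of $j$. The corresponding average of $o_l$ is at most $4\ell/b\le Cb$. Given fold 1, (A1) shows that the mean of $\hat f_j$ before truncation is within $C(b+\bar\Delta_j)$ of $f_{i,s}(0)$, for every $i$ in block $j$. By Proposition \ref{dep}(i), its centered part has $\mathcal L^q$ norm at most $C_qb^{-1}(n_sb)^{-1/2}\le C_qb$. Truncation can only reduce the error. Thus
$$|\hat f_j-f_{i,s}(0)|\le C\bar\Delta_j+R_j,\qquad\|R_j\|_q\le C_qb.$$

Put $x_i=\hat m_j-m_s(i/n_s)$, so that $|x_i|\le\min(1,\Delta_j+o_j)$. With $F_{i,s}$ the distribution function of $e_{i,s}$, (A1) gives $|F_{i,s}(x_i)-\tau-f_{i,s}(0)x_i|\le Mx_i^2$. Inserting this in \eqref{Z}, we find for $t\in B_j$ that
$$|\E^*Z_s(t)-m_s(t)|\le Co_j+C\Delta_j(\Delta_j+\bar\Delta_j+R_j).$$
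Split $\E^*Z_s-m_s=\gamma_s+\beta_s$ so that the two parts are bounded by the two terms on the right. Then $|\gamma_s|_1\le C\ell\sum_jo_j\le C\ell$. By Jensen's inequality, \eqref{risk} also holds for $\bar\Delta_j$. The inequalities of Minkowski and H\"older now give
$$\big\||\beta_s|_2\big\|_q^2\le C_q\,\ell\sum_j\big(\|\Delta_j\|_{2q}^4+\|\bar\Delta_j\|_{2q}^4+b^2\|\Delta_j\|_{2q}^2\big)\le C_q\big(n_s^{-1}+n_s^{-2/5-2/3}\big)\le C_qn_s^{-1}.$$
This completes the proof.\qed

\end{document}
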